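\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\Std}{\operatorname{Std}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\mE}{\mathcal E}
\newcommand{\mF}{\mathcal F}
\newcommand{\mH}{\mathcal H}
\newcommand{\mP}{\mathcal P}
\newcommand{\mI}{\mathcal I}
\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\bM}{\mathbb M}
\newcommand{\oE}{\overline E}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{The Le Cam distance between density estimation and Gaussian white noise on finite parameter spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
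\maketitle

\begin{abstract}
\noindent Ray and Schmidt-Hieber found the order of the Le Cam distance between density estimation and Gaussian white noise on sufficiently rich classes of H\"older smoothness $1/2<\beta\le1$. We determine how far their rate improves when the parameter space has only $K$ elements. The densities are bounded below by $a\le 1/2$ and lie in a flat H\"older ball with arbitrary smoothness $\beta>0$ and sufficiently large radius. We find the worst case of both deficiencies up to constant factors, uniformly in $K\ge2$, $a$ and large sample sizes $n$. For fixed $a$ and $\beta\le1/2$, asymptotic equivalence holds on all such spaces if and only if $K=o(n^{2\beta})$. For fixed $a$ and $\beta>1/2$, the rate of the whole class is reached if and only if $\log K\gtrsim n^{1/(2\beta+1)}$. The same results hold for Poisson intensity estimation.
\end{abstract}

\paragraph{AMS Subject Classification:} Primary 62B15; secondary 62G07, 62G20.

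\paragraph{Keywords:} Le Cam distance; finite parameter spaces; density estimation; Poisson processes; Gaussian white noise; small densities.

\section{Introduction}

An unknown probability density $f$ on $[0,1]$ may be observed through a sample of size $n$, through a Poisson process with intensity $nf$, or through the process
\begin{align}\label{eq.gwn}
dY_t=2\sqrt{f(t)}\,dt+n^{-1/2}dW_t,\qquad t\in[0,1],
\end{align}
where $W$ is a Brownian motion. Nussbaum \cite{N} proved that these experiments are asymptotically equivalent for densities that stay away from zero and have H\"older smoothness $\beta>1/2$. Brown and Zhang \cite{BZ} gave a counterexample at $\beta=1/2$. Ray and Schmidt-Hieber \cite{RS} then showed that the squared deficiencies between \eqref{eq.gwn} and either of the other two experiments have the order
\begin{align}\label{eq.RS}
1\wedge n^{\frac{1-2\beta}{2\beta+1}}\sup_{f\in\Theta}\int_0^1f(x)^{-\frac{2\beta+3}{2\beta+1}}dx .
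\end{align}
Their upper bound requires $1/2<\beta\le1$ and $f\gg n^{-\beta/(\beta+1)}\log^8n$. Their lower bound requires the parameter space $\Theta$ to contain a band of densities, inside which they place a hypercube with exponentially many vertices.

This article determines how much can be gained over \eqref{eq.RS} if $\Theta$ has at most $K$ elements. Suppose first that the densities are bounded below by a fixed constant $a\le1/2$ and that the H\"older ball is large enough. We show that the largest squared deficiency among all such parameter spaces has the order
\begin{align}\label{eq.intro}
\begin{cases}
1\wedge\big(K/n^{2\beta}\big)^{\frac1{2\beta+1}}, &\text{if }\beta\le\frac12\text{ or }K\le n^{\frac1{2\beta}},\\[2mm]
\Big(n^{-1}\log\big(eKn^{-\frac1{2\beta}}\big)\Big)^{\frac{2\beta-1}{2\beta}}\wedge n^{\frac{1-2\beta}{2\beta+1}},&\text{otherwise.}
\end{cases}
\end{align}
This holds in both directions and for all $\beta>0$, where for $\beta>1$ we use the flat H\"older balls of \cite{RS}. Many minimax lower bounds are obtained from a prior on finitely many hypotheses. The square root of \eqref{eq.intro} is the worst-case error made in moving the corresponding Bayes risk, for a loss bounded by one, from one model to the other.

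For $\beta\le1/2$, the smallest counterexample to asymptotic equivalence thus consists of order $n^{2\beta}$ densities. At the smoothness of the Brown--Zhang example, order $n$ densities are needed and are enough. For $\beta>1/2$, on the other hand, no subexponential family can replace the hypercube in \cite{RS}: the rate \eqref{eq.RS} is reached only if $\log K\gtrsim n^{1/(2\beta+1)}$.

We also find the exact dependence on the lower bound $a$, which may decrease with $n$. It was shown in \cite{RS2} that two densities suffice for a counterexample at the level $a\asymp n^{-\beta/(\beta+1)}$. Our result links that example to the hypercube. For $n^{-\beta/(\beta+1)}\lesssim a\lesssim n^{(1-2\beta)/(2\beta+1)}$, the smallest counterexample has order $n^{2\beta}a^{2\beta+2}$ elements. If $\beta>1/2$, there is a second range of larger $a$ in which counterexamples still exist, but their size grows exponentially in $na^{(2\beta+1)/(2\beta-1)}$.

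Gaussian approximation on parameter sets of fixed finite size belongs to the classical theory of local asymptotic normality, see \cite{LY}. Le Cam \cite{LC85} obtained global approximations under restrictions on the metric dimension, and Carter \cite{C} treated multinomial families of growing dimension. We are not aware of earlier rates in terms of a growing number of arbitrary H\"older densities. Central limit theorems in Wasserstein distance, such as those of Zhai \cite{Z} and Bonis \cite{B}, are explicit in the dimension. They provide a coupling under one distribution, while a deficiency bound needs a single Markov kernel that works under all $K$ distributions.

Our upper bound uses the sample splitting of \cite{N}, the Poissonization argument of Low and Zhou \cite{LZ} and, like \cite{BCLZ,RS}, a multiresolution decomposition. Instead of quantile couplings, we use an interpolation that turns the comparison of two experiments into a problem of unbiased estimation. It is inspired by the use of continuity equations and Hermite expansions in \cite{OV,B}. The localization is based on the square root of the likelihood, as in Walker and Hjort \cite{WH}. For the lower bound, we take from \cite{RS} the skewed perturbations and the idea of an asymmetric decision problem. We then replace the hypercube by a random set of its vertices, in the spirit of the empirical method for embedding normed spaces \cite{S}. The main point is to keep the resulting sampling error small relative to the deficiency, however small the deficiency is.

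{\it Notation:} The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $\beta$ and on the radius $R$ introduced below, unless stated otherwise. In \eqref{eq.intro} they also depend on $a$. We write $u_n\ll v_n$ if $u_n/v_n\to0$. Furthermore, $\|P-Q\|_{\TV}=\sup_A|P(A)-Q(A)|$ and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The deficiency $\delta$ and the distance $\Delta$ are defined in Appendix \ref{sec.LeCam}.

\section{Main results}

We compare the following experiments, indexed by $f\in\Theta$.

{\it Density estimation $\mE^D_n(\Theta)$:} The data are $n$ independent draws from $f$.

{\it Poisson intensity estimation $\mE^P_n(\Theta)$:} The data are the points of a Poisson process with intensity $nf$.

{\it Gaussian white noise $\mE^G_n(\Theta)$:} The data are the path \eqref{eq.gwn}.

In the last two experiments $n$ need not be an integer.

{\it Function spaces:} We use the classes from \cite{RS}. Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$, and let $|f|_{\mathcal C^\beta}$ be the H\"older constant of $f^{(\lfloor\beta\rfloor)}$ for the exponent $\beta-\lfloor\beta\rfloor$. The flat H\"older ball $\mH^\beta(R)$ consists of the densities on $[0,1]$ with
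\[
\|f\|_\infty+\|f^{(\lfloor\beta\rfloor)}\|_\infty+|f|_{\mathcal C^\beta}+\max_{1\le j<\beta}\big\||f^{(j)}|^\beta/f^{\beta-j}\big\|_\infty^{1/j}\le R,
\]
where $0/0=0$. For $\beta\le1$ the last term is absent and this is an ordinary H\"older ball. For $0<a\le1$, set $\Theta_a=\{f\in\mH^\beta(R):f\ge a\}$.

{\it Rates:} Define
\begin{align}\label{eq.mlambda}
m=(n/a)^{\frac1{2\beta+1}},\qquad \lambda=\frac{na}m=a^2m^{2\beta},\qquad K_*=(n/a)^{\frac1{2\beta}} .
\end{align}
For a density of size $a$, the optimal bandwidth is $1/m$, and $\lambda$ is the expected number of observations in an interval of that length. Note that $\lambda\le n^{2\beta/(2\beta+1)}$. For $K\ge2$, let
\begin{align}\label{eq.sy}
\begin{cases}
s=1,\quad y=K^{\frac1{2\beta+1}},&\text{if }\beta\le\frac12\text{ or }K\le K_*,\\[1mm]
s=m\wedge\log(eK/K_*),\quad y=(m/s)^{\frac1{2\beta}},&\text{otherwise,}
\end{cases}
\qquad D=D(K)=sy .
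\end{align}
Then $s,y\ge1$. The function $D$ is continuous and nondecreasing, and $D(K+1)\le2D(K)$.

The first result bounds the cost of Poissonization. It allows us to pass between the first two experiments in both the upper and the lower bound.

\begin{thm}[Upper bound for Poissonization]\label{thm.DP}
Let $\beta,R>0$, $0<a\le1$ and $n,K\ge2$. If $\Theta\subset\Theta_a$ and $|\Theta|\le K$, then
\[
\Delta\big(\mE_n^D(\Theta),\mE_n^P(\Theta)\big)\lesssim \frac D\lambda+\Big(\frac{D\log n}n\Big)^{1/2}.
\]
\end{thm}

\begin{thm}[Upper bound for the Gaussian approximation]\label{thm.ub}
Under the assumptions of Theorem \ref{thm.DP},
\[
\Delta\big(\mE_n^D(\Theta),\mE_n^G(\Theta)\big)^2+\Delta\big(\mE_n^P(\Theta),\mE_n^G(\Theta)\big)^2\lesssim1\wedge\frac D\lambda .
\]
\end{thm}

\begin{thm}[Lower bound for the Gaussian approximation]\label{thm.lb}
For every $\beta>0$ there are $R_0$ and $n_0$ with the following property. If $R\ge R_0$, $n\ge n_0$, $0<a\le1/2$ and $K\ge2$, then there is $\Theta\subset\Theta_a$ with $|\Theta|\le K$ such that
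\[
\delta\big(\mE,\mE_n^G(\Theta)\big)^2\wedge\delta\big(\mE_n^G(\Theta),\mE\big)^2\gtrsim1\wedge\frac D\lambda
\qquad\text{for }\mE=\mE_n^D(\Theta)\text{ and for }\mE=\mE_n^P(\Theta).
\]
\end{thm}

Theorem \ref{thm.lb} is a statement about the worst parameter space of a given size. Particular spaces can have much smaller deficiencies.

If $\beta>1/2$, then $D\le m$, and $m/\lambda=n^{\frac{1-2\beta}{2\beta+1}}a^{-\frac{2\beta+3}{2\beta+1}}$ is the rate in \eqref{eq.RS} for densities of size $a$. As $n\to\infty$, we have $D\asymp m$ exactly when $\log K\gtrsim m$. Since $\Theta_a$ is totally bounded in the uniform norm, letting $K\to\infty$ in Theorem \ref{thm.ub} gives the bound $1\wedge m/\lambda$ on all of $\Theta_a$, for every $\beta>1/2$. We do not recover the finer dependence on $f$ expressed by the integral in \eqref{eq.RS}.

\begin{cor}[Size of the smallest counterexample]\label{cor}
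Let $\beta>0$, $R\ge R_0$, $0<a_n\le1/2$ and $K_n\ge2$. Consider the assertion that $\Delta(\mE_n^D(\Theta^{(n)}),\mE_n^G(\Theta^{(n)}))\to0$ for all sequences $\Theta^{(n)}\subset\Theta_{a_n}$ with $|\Theta^{(n)}|\le K_n$.
\begin{itemize}
\item[(i)] If $a_n=O(n^{\frac{1-2\beta}{2\beta+1}})$, which is automatic for $\beta\le1/2$, it holds if and only if $K_n\ll n^{2\beta}a_n^{2\beta+2}$.
\item[(ii)] If $\beta>1/2$ and $n^{\frac{1-2\beta}{2\beta+1}}\ll a_n=O(n^{\frac{1-2\beta}{2\beta+3}})$, it holds if and only if $\log(1+K_n/K_*)\ll na_n^{\frac{2\beta+1}{2\beta-1}}$.
\item[(iii)] If $\beta>1/2$ and $a_n\gg n^{\frac{1-2\beta}{2\beta+3}}$, it holds for every $(K_n)$.
\end{itemize}
The same is true with $\mE_n^P$ in place of $\mE^D_n$.
\end{cor}

\begin{proof}
By Theorems \ref{thm.ub} and \ref{thm.lb}, the assertion is equivalent to $D/\lambda\to0$. In (i), $K_*/\lambda^{2\beta+1}$ is bounded away from zero. Hence $D/\lambda\to0$ if and only if $K_n\ll\lambda^{2\beta+1}=n^{2\beta}a_n^{2\beta+2}$. In (ii), put $L=na_n^{(2\beta+1)/(2\beta-1)}$. Then $L\to\infty$, $L=O(m)$ and $D/\lambda\le(s/L)^{1-1/(2\beta)}$, with equality if $K_n\ge K_*$. In (iii), $m/\lambda\to0$.
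\end{proof}

Theorems \ref{thm.DP} and \ref{thm.ub} are proved in Sections \ref{sec.DP} and \ref{sec.PG}. Section \ref{sec.heur} explains the rate informally and Section \ref{sec.lb} contains the proof of Theorem \ref{thm.lb}. The appendix collects the remaining proofs and the results that we quote.

\section{Comparison of density estimation and Poisson intensity estimation}\label{sec.DP}

Both upper bounds are trivial when $\lambda$ is bounded. In this section and the next we therefore assume $\lambda\ge\lambda_0$ for a large constant $\lambda_0(\beta,R)$.

Let $\mI$ be the partition of $[0,1]$ into $\lceil m\rceil$ intervals of equal length, and put
\[
\rho_I(f,f')^2=n\int_I\big(\sqrt f-\sqrt{f'}\big)^2,\qquad\rho(f,f')^2=\sum_{I\in\mI}\rho_I(f,f')^2,\qquad p=4\beta+4 .
\]
Our localization returns a ranking of the plausible densities in addition to a centre. The true density is unlikely to be far from the centre and, at the same time, late in the ranking. The proof is in Appendix \ref{sec.loc}.

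\begin{prop}\label{prop.loc}
Let $\Theta\subset\Theta_a$ and $|\Theta|\le K$. In each of $\mE^P_{n/2}(\Theta)$ and $\mE^G_{n/2}(\Theta)$, there is a randomized procedure returning $f_0\in\Theta$, a set $\Theta^*\subset\{f'\in\Theta:f_0/2\le f'\le2f_0\}$ and an injective map $k:\Theta^*\to\{1,\dots,K\}$ with the following properties. Let $f\in\Theta$ be the true density, and write $\rho=\rho(f,f_0)$, $\rho_I=\rho_I(f,f_0)$ and $\oE[\,\cdot\,]=E_f[\,\cdot\,\one(f\in\Theta^*)]$. Then
\begin{itemize}
\item[(i)] $P_f(f\notin\Theta^*)\lesssim D/\lambda$;
\item[(ii)] $\oE\rho^2\lesssim m\wedge\log K\lesssim D$, and $\oE[\rho^2\one(k(f)>x)]\le8\log(1+K/x)$ for all $x>0$;
\item[(iii)] $\oE\sum_I\rho_I^p\lesssim sy^{2\beta}$.
\end{itemize}
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm.DP}]
We follow \cite{LZ} and omit $\Theta$ from the notation. Let $n'=2\sqrt{n\log n}$, which is at most $n/4$ because $n\ge\lambda_0$. By Poisson tail bounds, $\delta(\mE_n^D,\mE^P_{n-n'})$ and $\delta(\mE^P_{n+n'},\mE^D_n)$ are $O(1/n)$. Since Poisson experiments increase with the sample size,
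\[
\Delta(\mE_n^D,\mE_n^P)\le\delta(\mE^P_{n-n'},\mE^P_{n+n'})+O(1/n).
\]
Split $\mE^P_{n-n'}$ into independent parts of sizes $n/2$ and $n/2-n'$. Apply Proposition \ref{prop.loc} to the first part, and add a Poisson process with intensity $2n'f_0$ to the second. If $f\in\Theta^*$, the squared Hellinger distance of the sum from a Poisson process with intensity $(n/2+n')f$ is at most
\[
\int\Big(\sqrt{(\tfrac n2-n')f+2n'f_0}-\sqrt{(\tfrac n2+n')f}\Big)^2\le\frac{8n'^2}n\int\frac{(f-f_0)^2}f\lesssim\frac{\rho^2\log n}n .
\]
Taking square roots, averaging over the first part and using (i) and (ii) proves the theorem.
\end{proof}

\section{Comparison of Poisson intensity estimation and Gaussian white noise}\label{sec.PG}

We say that two experiments with a finite parameter set {\it agree up to} a function $\varepsilon$ if there are Markov kernels in both directions whose total variation error at each parameter $g$ is at most $\varepsilon(g)$. These errors add along a chain of experiments. They do not increase if the same independent factor is attached to both experiments.

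\subsection{Interpolation and unbiased estimation}

Let $V$ be a Euclidean space and $t>0$. Let $\nu_r$, $0\le r\le1$, be distributions on $V$ with finite log-Laplace transforms of the form $\Lambda_r=\Lambda_0+r\Gamma$. Denote by $\mathcal K_r$ the experiment of observing the independent vectors
\[
Y\sim\mathcal N(tg,t\operatorname{Id}),\qquad S\sim e^{\langle g,\cdot\rangle-\Lambda_r(g)}\nu_r .
\]

\begin{lem}\label{lem.path}
Let $\xi:V\to V$ be continuously differentiable, with $\xi$ and its derivative growing at most exponentially. Suppose that $E_g\langle g,\xi(Y)\rangle=\Gamma(g)$ for every $g\in V$. Then, on any finite subset of $V$, the experiments $\mathcal K_0$ and $\mathcal K_1$ agree up to the standard deviation $\Std_g\langle g,\xi(Y)\rangle$.
\end{lem}

\begin{proof}
The sum $Y+S$ is sufficient. Let $q_{r,g}$ be its density and $\phi_g$ the density of $Y$. Put $F_{r,g}(z)=E_g[(\xi\phi_g)(z-S)]$, with the expectation taken in $\mathcal K_r$. Both $q_{r,g}$ and $F_{r,g}$ are obtained from their versions at $g=0$ on multiplying by
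\begin{align}\label{eq.tilt}
\exp\big(\langle g,z\rangle-t|g|^2/2-\Lambda_r(g)\big).
\end{align}
Thus $v_r(z)=F_{r,g}(z)/q_{r,g}(z)=E_g[\xi(Y)\mid Y+S=z]$ does not depend on $g$. The functions $q_{r,0}$, $F_{r,0}$ and their first derivatives in $z$ are continuous, bounded and integrable against every exponential, uniformly in $r$. Integration by parts and the assumption on $\xi$ give
\[
-\int e^{\langle g,z\rangle}\dv F_{r,0}(z)\,dz=\Gamma(g)e^{t|g|^2/2+\Lambda_r(g)}=\frac{d}{dr}\int e^{\langle g,z\rangle}q_{r,0}(z)\,dz .
\]
By uniqueness of Laplace transforms, $q_{r,0}=q_{0,0}-\int_0^r\dv F_{r',0}\,dr'$. With \eqref{eq.tilt}, it follows that $q_{r,g}$ is locally Lipschitz in $(r,z)$ and that
\[
\partial_rq_{r,g}+\dv(v_rq_{r,g})=\big(\langle g,v_r\rangle-\Gamma(g)\big)q_{r,g}=:R_{r,g}.
\]
Jensen's inequality yields $\int|R_{r,g}|\le\Std_g\langle g,\xi(Y)\rangle$.

Fix a prior $\pi$ and a utility $u(\alpha,g)\in[0,1]$ with finitely many actions $\alpha$. The Bayes utility in $\mathcal K_r$ is $\int\Phi_r$, where $\Phi_r=\max_\alpha\sum_g\pi_gu(\alpha,g)q_{r,g}$. Almost everywhere, the derivatives of a maximum of finitely many locally Lipschitz functions are those of a maximizing function. Hence
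\[
|\partial_r\Phi_r+\dv(v_r\Phi_r)|\le\sum_g\pi_g|R_{r,g}|\qquad\text{a.e.}
\]
The field $v_r\Phi_r$ is locally Lipschitz and integrable, and its divergence is integrable. The divergence therefore integrates to zero. So $|\int\Phi_1-\int\Phi_0|\le\sum_g\pi_g\Std_g\langle g,\xi(Y)\rangle$, and the randomization criterion in Appendix \ref{sec.LeCam} applies.
\end{proof}

\subsection{A bound for local experiments}

Let $\mu$ be a finite measure on $[0,1]$. For the rest of this section, $\|\cdot\|_q$ and $\langle\cdot,\cdot\rangle$ refer to $\mu$, and the parameter $g$ ranges over a finite set of bounded functions. For $\sigma\in\{1,2\}$, let $\mP_{t,\sigma}$ be the experiment of a Poisson process with intensity measure $t\sigma^{-2}e^{\sigma g}\mu$. Let $\mP_{t,0}$ be the Gaussian experiment of observing $\langle v,g\rangle+t^{-1/2}W(v)$ for $v\in L^2(\mu)$, where $W$ is isonormal. We call $t$ the size and $g$ the signal. In all three cases, the likelihood ratio with respect to $g=0$ is
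\[
\exp\Big(S(g)-t\int\varphi_\sigma(g)\,d\mu\Big),\qquad\varphi_\sigma(u)=\frac{e^{\sigma u}-1-\sigma u}{\sigma^2},\quad\varphi_0(u)=\frac{u^2}2,
\]
with a statistic $S(g)$ that is linear in $g$. In particular, $\mP_{t,\sigma}\otimes\mP_{t',\sigma}$ is equivalent to $\mP_{t+t',\sigma}$.

\begin{prop}\label{prop.local}
Let $J\ge0$ and $\ell_j=2^{j-J}$. Let $A_{-1}=0,A_0,\dots,A_J$ be linear operators on $L^2(\mu)$ with
\[
\|A_jv\|_2\le2\|v\|_2,\qquad\|A_jv\|_\infty^2\le\ell_j\|v\|_2^2\qquad\text{for all }v .
\]
Put $g_j=A_jg$ and $d_j=g_j-g_{j-1}$, and fix $C_0>0$. Then $\mP_{1,1}$ and $\mP_{1,0}$ agree up to a function $\varepsilon\le1$ satisfying
\begin{align}\label{eq.local}
\varepsilon(g)\lesssim\sum_{j=-1}^J\sqrt{\ell_j}\,\|g-g_j\|_2+\sum_{j=0}^J\big\|d_j(|g_j|+|g_{j-1}|)\big\|_2
\end{align}
whenever $g,g_0,\dots,g_J$ are all bounded by $C_0$. The constant depends only on $C_0$.
\end{prop}

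\begin{proof}
The kernels below do not depend on $g$. We bound their errors at those $g$ that satisfy the boundedness condition. By \eqref{eq.hell}, replacing the signal $g$ by $g_j$ in a factor of size $O(t)$ changes its law by $O(\sqrt t\|g-g_j\|_2)$ in total variation.

We build up the Gaussian part gradually. Put $t_i=\ell_i/4$ and
\[
\mF_i=\mP_{t_i,0}\otimes\mP_{t_i,2}\otimes\mP_{1-2t_i,1}\quad(0\le i\le J),\qquad\mF_{J+1}=\mP_{1,0}.
\]
Replacing $g$ by $0$ in the factors of size $t_0$ or $2t_0$ shows that $\mP_{1,1}$ and $\mF_0$ both agree with $\mP_{1-2t_0,1}$ up to $O(\sqrt{\ell_0}\|g\|_2)$. Now fix $0\le i\le J$ and write $t=t_i$. The passage from $\mF_i$ to $\mF_{i+1}$ leaves a factor $\mP_{t,0}$ untouched and makes the exchange
\[
\mP_{2t,1}\ \to\ \mP_{t,0}\otimes\mP_{t,2}\quad(i<J),\qquad\qquad\mP_{t,2}\otimes\mP_{2t,1}\ \to\ \mP_{3t,0}\quad(i=J).
\]
In the exchanged factors we replace $g$ by $A_ig$, at the cost $O(\sqrt{\ell_i}\|g-g_i\|_2)$. Let $V\subset L^2(\mu)$ be the span of the parameters. Multiply the sizes of the old factors by $1-r$ and those of the new factors by $r$. After reduction to sufficient statistics, this is the setting of Lemma \ref{lem.path}, with $Y$ coming from the untouched Gaussian factor and
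\[
\Gamma(g)=t\int\gamma(A_ig)\,d\mu,\qquad\gamma=\begin{cases}\varphi_0+\varphi_2-2\varphi_1,&i<J,\\3\varphi_0-\varphi_2-2\varphi_1,&i=J.\end{cases}
\]
We always have $\gamma(0)=\gamma'(0)=\gamma''(0)=0$. For $i<J$ we also have $\gamma'''(0)=0$, which is the reason for introducing $\mP_{t,2}$.

To construct $\xi$, fix $0\le j\le i$ and $\tau\in[0,1]$, and let $A=A_{j-1}+\tau(A_j-A_{j-1})$. Then $AY/t=u+\eta$, where $u=Ag$ and $\eta$ is a centred Gaussian process. Its covariance $c$ does not depend on $g$ and satisfies
\begin{align}\label{eq.cov}
c(x,x)\le\ell_j/t\le4,\qquad\iint w(x)w(x')c(x,x')\,d\mu\,d\mu\le\frac4t\|w\|_2^2\quad\text{for all }w .
\end{align}
The function $\gamma'(u)$ is a linear combination of $1$, $u$, $e^u$ and $e^{2u}$. Define $\widehat\gamma_{j,\tau}(x)$ by substituting $(u+\eta)(x)$ for $u$ and $\exp(\sigma(u+\eta)(x)-\sigma^2c(x,x)/2)$ for $e^{\sigma u}$. The Gaussian moment generating function shows that this process has mean $\gamma'(u(x))$ and covariance
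\[
\sum_{l\ge1}\frac1{l!}\gamma^{(l+1)}(u(x))\,\gamma^{(l+1)}(u(x'))\,c(x,x')^l .
\]
Define $\xi(Y)\in V$ by
\[
\langle v,\xi(Y)\rangle=t\sum_{j=0}^i\int_0^1\big\langle(A_j-A_{j-1})v,\widehat\gamma_{j,\tau}\big\rangle\,d\tau,\qquad v\in V .
\]
This map has the required regularity. For every $g\in V$, the mean of $\langle g,\xi(Y)\rangle$ telescopes to $\Gamma(g)$.

It remains to bound the variance. We have $c(x,x')^{l-1}=E[\widetilde\eta(x)\widetilde\eta(x')]$, where $\widetilde\eta$ is a product of $l-1$ independent copies of $\eta$. Applying \eqref{eq.cov} to $w\widetilde\eta$ gives
\[
\iint w(x)w(x')c(x,x')^l\,d\mu\,d\mu\le\frac4t\Big(\frac{\ell_j}t\Big)^{l-1}\|w\|_2^2 .
\]
We use this with $w=d_j\gamma^{(l+1)}(u)$. For $|u|\le C_0$ we have $|\gamma^{(l+1)}(u)|\lesssim2^l$ and $|\gamma''(u)|\lesssim|u|$. If $i<J$, also $|\gamma'''(u)|\lesssim|u|$. Summing over $l$ and using $|u|\le|g_j|+|g_{j-1}|$, we find
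\[
\Std_g\langle g,\xi(Y)\rangle\lesssim\sqrt{\ell_i}\sum_{j=0}^i\Big(\big\|d_j(|g_j|+|g_{j-1}|)\big\|_2+\omega_{ij}\|d_j\|_2\Big),
\]
where $\omega_{ij}=\ell_j/\ell_i$ for $i<J$ and $\omega_{Jj}=\sqrt{\ell_j}$. Finally, we sum the errors over $i$. Since $\sum_i\sqrt{\ell_i}\lesssim1$, $\sum_{i\ge j}\sqrt{\ell_i}\,\omega_{ij}\lesssim\sqrt{\ell_j}$ and $\|d_j\|_2\le\|g-g_j\|_2+\|g-g_{j-1}\|_2$, we obtain \eqref{eq.local}.
\end{proof}

\subsection{Approximation operators for a ranked parameter space}

The operators $A_j$ will have a polynomial part, which exploits smoothness, and a second part, which exploits the number of parameters.

\begin{lem}\label{lem.john}
Let $v_1,\dots,v_N$ satisfy $\|v_i\|_\infty\le\epsilon$, and let $\ell>0$. There is an orthogonal projection $B$ on $L^2(\mu)$ such that $\|Bv\|_\infty^2\le\ell\|v\|_2^2$ for all $v$, and
\[
\|v_i-Bv_i\|_2^2\le N\epsilon^2/\ell,\qquad\|Bv_i\|_\infty^2\le N\epsilon^2,\qquad i=1,\dots,N .
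\]
\end{lem}

\begin{proof}
By John's theorem \cite{J}, the span of the $v_i$ carries a Euclidean norm $|\cdot|$ with $\|v\|_\infty\le|v|\le\sqrt N\|v\|_\infty$. Choose a basis of the span that is orthonormal in $L^2(\mu)$ and orthogonal for $|\cdot|$. Let $B$ project onto the span of the basis vectors $e$ with $|e|^2\le\ell$. Then $|Bv|^2\le\ell\|v\|_2^2$ for all $v$, and $|Bv_i|^2+\ell\|v_i-Bv_i\|_2^2\le|v_i|^2\le N\epsilon^2$.
\end{proof}

Let $(f_0,\Theta^*,k)$ be the output of Proposition \ref{prop.loc}. Take $d\mu=\frac n2f_0\,dx$ and parametrize $f\in\Theta^*$ by $g=\log(f/f_0)$. Then $|g|\le\log2$ and $\int_Ig^2d\mu\asymp\rho_I^2$.

Divide each $I\in\mI$ into $2^j$ equal cells. Let $\Pi_j$ be the orthogonal projection in $L^2(\mu)$ onto the functions that are polynomials of degree at most $\lfloor\beta\rfloor$ on each cell. By Lemma \ref{lem.reg}, $f_0$ varies by at most a factor $3$ on a cell $I'$. The equivalence of norms on polynomials thus gives
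\begin{align}\label{eq.poly}
\sup_{I'}|\Pi_jv|^2\lesssim\frac1{\mu(I')}\int_{I'}v^2d\mu,\qquad\mu(I')\gtrsim2^{-j}\lambda .
\end{align}
In particular, $\Pi_j$ is bounded in the uniform norm on each cell. Lemma \ref{lem.reg} shows that $r_j=g-\Pi_jg$ satisfies $|r_j|\lesssim(2^jm)^{-\beta}/f_0$. By \eqref{eq.mlambda},
\begin{align}\label{eq.res}
\|r_j\|_\infty^2\lesssim2^{-2\beta j}/\lambda,\qquad\|r_j\|_2^2\lesssim m2^{-2\beta j}.
\end{align}
Set
\[
w_j=K2^{-(2\beta+1)j},\qquad\sigma_j=\log(e+w_j),\qquad k_j=2^{(2\beta+1)j}/\sigma_j .
\]
For $j\ge0$, apply Lemma \ref{lem.john} with $\ell=2^j/(\lambda\sigma_j)$ to the residuals $r_j$ of the densities with rank at most $k_j$. There are at most $k_j\wedge K$ of these. Call the projection $B_j$, with $B_j=0$ if there are none, and define
\[
A_j=\Pi_j+B_j(\operatorname{Id}-\Pi_j).
\]
Then $\|A_jv\|_2\le2\|v\|_2$ and $\|A_jv\|^2_\infty\le C_12^j\lambda^{-1}\|v\|_2^2$ for a constant $C_1$. Let $J$ be the largest integer with $C_12^J\le\lambda$. The assumptions of Proposition \ref{prop.local} hold and $\ell_j\asymp2^j/\lambda$.

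\begin{lem}\label{lem.approx}
Put $b_j=\log(1+w_j)\wedge m2^{-2\beta j}$. For the true density $f$ and a suitable constant $C_0$,
\[
\oE\|g-g_j\|_2^2\lesssim b_j\quad(-1\le j\le J),\qquad\oE\|g_j-\Pi_0g\|_\infty^2\lesssim2^j/\lambda\quad(0\le j\le J),
\]
and $P_f(f\in\Theta^*,\ \max_j\|g_j\|_\infty>C_0)\lesssim D/\lambda$.
\end{lem}

\begin{proof}
The case $j=-1$ follows from Proposition \ref{prop.loc}(ii). For $j\ge0$, let $T_j=\|r_j\|_2^2\,\one(k(f)>k_j)$. We have $\|r_j\|_2\le\|g\|_2\lesssim\rho$ and $1+K/k_j=1+w_j\sigma_j\le(1+w_j)^2$. Proposition \ref{prop.loc}(ii) and \eqref{eq.res} therefore give $\oE T_j\lesssim b_j\le\sigma_j$.

Now $g-g_j=r_j-B_jr_j$ has $L^2$ norm at most $\|r_j\|_2$. If $k(f)\le k_j$, Lemma \ref{lem.john} and \eqref{eq.res} also give
\[
\|g-g_j\|_2^2\lesssim1\wedge w_j\sigma_j\lesssim\log(1+w_j),\qquad\|B_jr_j\|_\infty^2\lesssim2^j/\lambda .
\]
Whatever the rank of $f$, we conclude that
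\[
\|g-g_j\|_2^2\lesssim b_j+T_j,\qquad\|B_jr_j\|_\infty^2\lesssim\frac{2^j}\lambda\Big(1+\frac{T_j}{\sigma_j}\Big).
\]
Since $g_j-\Pi_0g=r_0-r_j+B_jr_j$, the two moment bounds follow. Moreover, $g_j=g-r_j+B_jr_j$ is bounded by a constant unless $2^jT_j>\lambda$. By Markov's inequality and Lemma \ref{lem.sums}, this happens for some $j$ with probability $\lesssim\sum_j2^jb_j/\lambda\lesssim D/\lambda$.
\end{proof}

\subsection{Completion of the proof of Theorem \ref{thm.ub}}

We may assume that $D\le\lambda$. By Theorem \ref{thm.DP} and $\lambda\log n\lesssim n$, it is enough to treat the Poisson experiment. On $\Theta^*$, the experiment $\mE^P_{n/2}$ equals $\mP_{1,1}$. The experiment $\mE^G_{n/2}$ is equivalent to $\mP_{1,0}$ with the signal $2(e^{g/2}-1)=g+O(g^2)$. So the two agree up to $\varepsilon(g)+O(\|g^2\|_2)$, with $\varepsilon$ from Proposition \ref{prop.local}. We claim that
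\begin{align}\label{eq.claim}
\oE\big[\varepsilon(g)+\|g^2\|_2\big]\lesssim\sqrt{D/\lambda}.
\end{align}
By Lemma \ref{lem.approx}, the event on which \eqref{eq.local} is not available contributes $O(D/\lambda)$. By Lemmas \ref{lem.approx} and \ref{lem.sums}, the first sum in \eqref{eq.local} contributes $\lesssim\sum_j(2^jb_j/\lambda)^{1/2}\lesssim\sqrt{D/\lambda}$.

For the second sum, put $u=\Pi_0g$. By \eqref{eq.poly},
\begin{align}\label{eq.uq}
\|u\|_q^q\lesssim\lambda^{1-q/2}\sum_I\rho_I^q,\qquad q\in\{4,p\}.
\end{align}
Let $j\ge1$ and $N_j=\|g_j-u\|_\infty+\|g_{j-1}-u\|_\infty$, so that $\|d_j\|_\infty\le N_j$. H\"older's inequality gives
\[
\big\|d_j(|g_j|+|g_{j-1}|)\big\|_2\le N_j\|d_j\|_2+2\|d_j\|_2^{1-2/p}N_j^{2/p}\|u\|_p .
\]
Here $\oE N_j^2\lesssim2^j/\lambda$ and $\oE\|d_j\|_2^2\lesssim b_{j-1}$. By H\"older's inequality for $\oE$, \eqref{eq.uq} and Proposition \ref{prop.loc}(iii), the expectation of the right-hand side is
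\[
\lesssim\lambda^{-1/2}\Big((2^jb_{j-1})^{1/2}+b_{j-1}^{1/2-1/p}\big(2^jsy^{2\beta}\big)^{1/p}\Big).
\]
By Lemma \ref{lem.sums}, the sum over $j\ge1$ is $\lesssim\lambda^{-1/2}(\sqrt D+s^{1/2}y^{(2\beta+1)/p})\lesssim\sqrt{D/\lambda}$.

The remaining terms are $\|v^2\|_2$ for $v=g_0$ and $v=g$. In both cases
\[
\|v^2\|_2\le3\|v-u\|_\infty\|g\|_2+\|u^2\|_2,
\]
and the first summand has expectation $\lesssim\sqrt{D/\lambda}$ by Lemma \ref{lem.approx}, \eqref{eq.res} and Proposition \ref{prop.loc}(ii). For the second summand, H\"older's inequality, Proposition \ref{prop.loc} and Lemma \ref{lem.sums} yield
\[
\oE\sum_I\rho_I^4\le\big(\oE\rho^2\big)^{\frac{p-4}{p-2}}\Big(\oE\sum_I\rho_I^p\Big)^{\frac2{p-2}}\lesssim s(1+\log y)\,y^{\frac{2\beta}{2\beta+1}}\lesssim D .
\]
Together with \eqref{eq.uq}, this proves \eqref{eq.claim}.

We globalize as in \cite{N}. Consider, on $\Theta$, the experiments
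\[
\mE^P_{n/2}\otimes\mE^P_{n/2},\qquad\mE^P_{n/2}\otimes\mE^G_{n/2},\qquad\mE^G_{n/2}\otimes\mE^G_{n/2}.
\]
The first is equivalent to $\mE_n^P$ and the last to $\mE_n^G$. Consecutive experiments have a factor in common. Keep this factor, compute $(f_0,\Theta^*,k)$ from it, and apply the corresponding local kernel to the other factor. The triple takes finitely many values, so this defines a Markov kernel. In either direction, its error at $f$ is $\lesssim P_f(f\notin\Theta^*)+\oE[\varepsilon(g)+\|g^2\|_2]\lesssim\sqrt{D/\lambda}$. \qed

\section{Heuristics for the rate}\label{sec.heur}

This section is informal and is not used in the proofs. Perturb a density of size $a$ by bumps with unknown signs on $M$ cells of length about $1/(mz)$, where $z\ge1$. Each cell contains about $\lambda/z$ observations, and smoothness limits its squared signal-to-noise ratio to $z^{-(2\beta+1)}$. The total information is thus $S=Mz^{-(2\beta+1)}$. The score in each cell has skewness of order $(z/\lambda)^{1/2}$, which no Gaussian shift reproduces. This suggests the squared deficiency $Sz/\lambda$.

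There are two constraints. The cells must fit into $[0,1]$, so $S\lesssim mz^{-2\beta}$. In addition, the hypotheses that remain plausible after seeing the data must still span order $M$ directions. As only a fraction $e^{-cS}$ of them remains, we need $K\gtrsim Me^{cS}$. Maximizing $Sz$ under these constraints leads to $S\asymp s$ and $z\asymp y$.

The construction in \cite{RS} corresponds to $z=1$ and $S\asymp m$. With fewer hypotheses it is better to use finer cells, each of which carries very little information.

\section{Lower bounds for the Le Cam deficiencies}\label{sec.lb}

Fix a smooth function $\psi$ with compact support in $(0,1)$ such that $\int\psi=0$, $\int\psi^2=1$ and $\int\psi^3>0$. Let $\chi$ be the density on $[0,1]$ proportional to $(x-1/2)_+^\beta$, and let $\tau_0\le1$ be a small constant. For $1\le z\le\lambda$ and an integer $1\le M\le mz$, put
\begin{align}\label{eq.par}
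h=\frac1{2mz},\qquad\nu=2nah=\frac\lambda z,\qquad\tau^2=\tau_0^2z^{-(2\beta+1)},\qquad\epsilon=\frac\tau{\sqrt\nu}.
\end{align}
The test densities are
\[
f_\theta(x)=2a+(1-2a)\chi(x)+2a\epsilon\sum_{j=1}^M\theta_j\psi\Big(\frac xh-j+1\Big),\qquad\theta\in\{-1,1\}^M .
\]
The perturbations have disjoint supports in $[0,1/2]$, and $f_\theta\ge a$ for small $\tau_0$. Since $a\epsilon=\tau_0(2h)^\beta$, their sum has bounded H\"older norm. For $1\le j<\beta$, we have on $[0,1/2]$ that $|f_\theta^{(j)}|\lesssim a\epsilon h^{-j}\lesssim(a\epsilon)^{1-j/\beta}\lesssim f_\theta^{1-j/\beta}$. On $[1/2,1]$ the bound $|f_\theta^{(j)}|\lesssim f_\theta^{1-j/\beta}$ follows from the form of $\chi$. Hence $f_\theta\in\Theta_a$ if $R\ge R_0(\beta)$. From now on we take $R=R_0$.

Up to an ancillary part, the Poisson and Gaussian experiments are products of $M$ identical binary experiments. In one cell, give the sign a uniform prior and denote its posterior mean by $\zeta$ in the Poisson model and by $\zeta'$ in the Gaussian model. Let $\bM$ be any coupling of the marginal laws of $\zeta$ and $\zeta'$. By sufficiency, the two binary experiments are equivalent to $\{(1\pm\zeta)\bM\}$ and $\{(1\pm\zeta')\bM\}$.

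For $\varsigma\in\{-1,1\}$, we use the actions $\alpha\in[-1,1]$ and the utility
\[
w(\alpha,\theta)=\alpha\theta+\tau\big(\sqrt{1-\alpha^2}-\varsigma\alpha\big),\qquad|w|\le3 .
\]
Put $\phi(x)=\sqrt{1+(x-\varsigma)^2}$. If the posterior mean is $\zeta$, the posterior expected utility is $w(\alpha,\zeta)$. Its maximum $\tau\phi(\zeta/\tau)$ is attained at $\alpha=\phi'(\zeta/\tau)$. By strong concavity,
\begin{align}\label{eq.concave}
\tau\phi(\zeta/\tau)-w(\alpha,\zeta)\ge\frac\tau2\big(\alpha-\phi'(\zeta/\tau)\big)^2 .
\end{align}
The next result is proved in Appendix \ref{sec.cell}.

\begin{prop}\label{prop.cell}
If $\tau_0$ is small enough and $\nu$ exceeds a constant $\nu_0$, there is a coupling $\bM$ under which
\[
E\zeta^2+E\zeta'^2\lesssim\tau^2,\qquad E(\zeta-\zeta')^2+E\big(\sqrt{1\pm\zeta}-\sqrt{1\pm\zeta'}\big)^2\lesssim\epsilon^2 .
\]
Moreover, $\varsigma\tau E[\phi(\zeta/\tau)-\phi(\zeta'/\tau)]\gtrsim\epsilon$ for both values of $\varsigma$.
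\end{prop}

We now fix $\tau_0$. The last inequality compares the Bayes utilities in one cell. For $M=1$, it shows that both deficiencies between the Poisson and Gaussian experiments are $\gtrsim\epsilon$. The following proposition accumulates this difference over many cells, using only part of the hypercube.

\begin{prop}\label{prop.code}
Put $S=M\tau^2$ and $\kappa^2=M\epsilon^2=Sz/\lambda$. There are constants $c_2,C_2>0$ such that, if
\[
S\ge1,\qquad\kappa\le c_2,\qquad K\ge C_2Me^{C_2S},
\]
then there is a set $\Theta$ of at most $K$ test densities on which both deficiencies between $\mE_n^P(\Theta)$ and $\mE_n^G(\Theta)$ are $\gtrsim\kappa$.
\end{prop}

\begin{proof}
Note that $\nu=S/\kappa^2\ge c_2^{-2}$ is large. Let $\omega=(\zeta_j,\zeta_j')_{j\le M}$ have law $\bM^{\otimes M}$, with expectation $E$. We represent the two experiments by the likelihoods
\[
L_\theta=\prod_j(1+\theta_j\zeta_j),\qquad L'_\theta=\prod_j(1+\theta_j\zeta_j').
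\]
Let $\pi$ be uniform on $\{-1,1\}^M$, and write $\pi[\cdot]$ for the average over $\theta$. Let $\bP$ and $\bQ$ be the laws of $(\theta,\omega)$ with densities $L$ and $L'$ with respect to $\pi\otimes\bM^{\otimes M}$. Both are product measures over the cells, so $\|\bP-\bQ\|_{\TV}\le H(\bP,\bQ)\lesssim\kappa$ by Proposition \ref{prop.cell}.

{\it (I) The decision problem.} For $\alpha\in[-1,1]^M$, let
\[
v(\alpha,\theta)=\frac1{\sqrt M}\sum_{j=1}^M\Big(w(\alpha_j,\theta_j)-\tau E\phi(\zeta'/\tau)\Big).
\]
Put $\alpha_j^*=\phi'(\zeta_j'/\tau)$ and $v^*=v(\alpha^*,\theta)$. Then $E_\bQ v^*=0$. Since $0\le\phi''\le1$,
\[
E_\bP v^*=\sqrt M\,E[\phi'(\zeta'/\tau)(\zeta-\zeta')]=\sqrt M\,\tau E[\phi(\zeta/\tau)-\phi(\zeta'/\tau)]+O(\kappa/\sqrt\nu).
\]
For small $c_2$, Proposition \ref{prop.cell} thus gives
\begin{align}\label{eq.drift}
\varsigma E_\bP v^*\asymp\kappa .
\end{align}
Under both measures, $v^*$ is a normalized sum of bounded i.i.d.\ variables and has bounded mean. Its fourth moments are therefore bounded. Let $B\ge1$ be a constant to be chosen, and write $[x]_B=(x\wedge B)\vee(-B)$. Our utility is $u=[v]_B$, and we set $u^*=[v^*]_B$. Until $B$ is fixed, implied constants do not depend on it. We require $c_2\le B^{-4}$.

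{\it (II) Sampling the hypotheses.} Draw $\theta^1,\dots,\theta^K$ independently from $\pi$ and let $\pi_K$ be their empirical distribution. For a weight $W=W_\theta(\omega)$, put
\[
\dev(W)=E\sup_\alpha\big|(\pi_K-\pi)[u(\alpha,\cdot)W]\big| .
\]
Condition on $\omega$ and symmetrize with independent random signs $e_1,\dots,e_K$. The contraction inequality \eqref{eq.contr} then removes the truncation $[\cdot]_B$. The function $v(\alpha,\cdot)$ is affine. Its gradient has Euclidean norm at most one and its constant term is $O(\sqrt M)$. Hence the mean of $\dev(W)$ over the sample is bounded by a constant times the mean of
\[
\frac1K\Big|\sum_{i=1}^Ke_iW_{\theta^i}\theta^i\Big|+\frac{\sqrt M}K\Big|\sum_{i=1}^Ke_iW_{\theta^i}\Big|,
\]
which is at most $2(M/K)^{1/2}(E\pi[W^2])^{1/2}$.

We apply this to $L$, $L'$ and $L-L'$. For a constant $C$, we have $E\pi[L^2]=(1+E\zeta^2)^M\le e^{CS}$, and similarly for $L'$. The numbers $E\zeta^2$ and $E\zeta'^2$ differ from $E\zeta\zeta'$ by $O(\tau\epsilon)$. A Taylor expansion of $(1+x)^M$ about $x=E\zeta\zeta'$ gives
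\begin{align*}
E\pi[(L-L')^2]&=(1+E\zeta^2)^M-2(1+E\zeta\zeta')^M+(1+E\zeta'^2)^M\\
&\lesssim e^{CS}\big(M\epsilon^2+M^2\tau^2\epsilon^2\big)\le e^{(C+1)S}\kappa^2 .
\end{align*}
Take $C_2$ large, depending on $B$. By Markov's inequality, we can fix a sample such that, for both values of $\varsigma$,
\begin{align}\label{eq.dev}
\dev(L)+\dev(L')\le B^{-3},\qquad\dev(L-L')\le B^{-3}\kappa .
\end{align}
Let $\Theta=\{f_{\theta^1},\dots,f_{\theta^K}\}$. The Bayes utilities under the prior $\pi_K$ are
\[
U=E\max_\alpha\pi_K[u(\alpha,\cdot)L],\qquad U'=E\max_\alpha\pi_K[u(\alpha,\cdot)L'].
\]
If $\widehat\alpha(\omega)$ and $\widehat\alpha'(\omega)$ are measurable maximizers, then
\begin{align}\label{eq.sandwich}
E\pi_K[u(\widehat\alpha',\cdot)(L-L')]\le U-U'\le E\pi_K[u(\widehat\alpha,\cdot)(L-L')].
\end{align}

{\it (III) Stability of the Bayes rules.} Let $\widetilde\alpha$ be either maximizer and put $\widetilde u=u(\widetilde\alpha,\theta)$. Compare $\widetilde\alpha$ with $\alpha^*$ in the problem for which it is optimal and use \eqref{eq.dev}. For $\widehat\alpha$, also change from $\bP$ to $\bQ$, at the cost $O(B\kappa)=O(B^{-3})$. Since $|x-[x]_B|\le x^4/B^3$, this gives
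\begin{align}\label{eq.nearopt}
E_\bQ\widetilde u\ge E_\bQ u^*-O(B^{-3})\ge-O(B^{-3}).
\end{align}
Under $\bQ$ and given $\omega$, the $\theta_j$ are independent with means $\zeta_j'$. Write
\[
v(\widetilde\alpha,\theta)=v^*+N-G,\qquad N=\frac1{\sqrt M}\sum_j(\widetilde\alpha_j-\alpha_j^*)(\theta_j-\zeta_j').
\]
Then $G$ depends only on $\omega$. By \eqref{eq.concave} and $\tau\sqrt M\ge1$, we have $G\ge|\widetilde\alpha-\alpha^*|^2/(2M)$. The variable $N$ is conditionally centred and has bounded fourth moment. Its conditional variance is at most $|\widetilde\alpha-\alpha^*|^2/M\le4(G\wedge1)$. As truncation is monotone,
\[
E_\bQ\widetilde u\le E_\bQ\big[v^*+N-(G\wedge1)\big]_B\le-E(G\wedge1)+O(B^{-3}).
\]
With \eqref{eq.nearopt}, we obtain $E(G\wedge1)\lesssim B^{-3}$. Consequently,
\[
E_\bQ(\widetilde u-u^*)^2\le E_\bQ\big[4B^2\wedge(2G^2+2N^2)\big]\lesssim B^2E(G\wedge1)\lesssim1/B .
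\]
Changing to $\bP$ adds $O(B^2\kappa)=O(B^{-2})$. Also $(u^*-v^*)^2\le(v^*)^4/B^2$. Hence $F=\widetilde u-v^*$ satisfies $E_\bP F^2+E_\bQ F^2\lesssim1/B$. By the Cauchy--Schwarz inequality,
\[
|E_\bP F-E_\bQ F|\le H(\bP,\bQ)\big(2E_\bP F^2+2E_\bQ F^2\big)^{1/2}\lesssim\kappa/\sqrt B .
\]
In view of \eqref{eq.dev}, both outer expressions in \eqref{eq.sandwich} therefore equal $E_\bP v^*+O(\kappa/\sqrt B)$. By \eqref{eq.drift}, a sufficiently large constant $B$ gives $\varsigma(U-U')\gtrsim\kappa$. The utility takes values in $[-B,B]$. So $\varsigma=1$ yields $\delta(\mE_n^G(\Theta),\mE_n^P(\Theta))\gtrsim\kappa$, and $\varsigma=-1$ yields the same bound in the other direction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.lb}]
Suppose first that $D/\lambda\le c_0$ for a small constant $c_0<1$. If $\beta\le1/2$, this forces $K\le K_*$, because $D(K_*)=m^{1/(2\beta)}\ge m\ge\lambda$. In both cases of \eqref{eq.sy} we thus have
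\begin{align}\label{eq.room}
sy^{2\beta}\le m,\qquad K\ge e^{s-1}sy^{2\beta+1}.
\end{align}
Put $\vartheta=\frac12\wedge\frac1{4C_2}$, and let $s_0$ and $y_0$ be large constants. We choose $z$ and $M$ in \eqref{eq.par} as follows.
\begin{itemize}
\item[(a)] If $s\ge s_0$, take $z=y$ and $M=\lceil\vartheta sy^{2\beta+1}\rceil$. Then $M\le sy^{2\beta+1}\le mz$ and $1\le\vartheta\tau_0^2s\le S\le2\vartheta s$. By \eqref{eq.room}, $C_2Me^{C_2S}\le C_2sy^{2\beta+1}e^{s/2}\le K$.
\item[(b)] If $s<s_0$ and $y\ge y_0$, take $z=y/y_0$ and $M=\lceil\tau^{-2}\rceil$. Then $1\le S\le2$ and $M\le2\tau_0^{-2}z^{2\beta+1}$. For large $y_0$, \eqref{eq.room} gives $M\le mz$ and $C_2Me^{C_2S}\le K$.
\item[(c)] Otherwise $D\le s_0y_0$. Take $z=M=1$, so that $\nu=\lambda\ge1/c_0$.
\end{itemize}
In each case $M\epsilon^2\asymp D/\lambda$, with constants independent of $c_0$. For small $c_0$, we can apply Proposition \ref{prop.code} in (a) and (b), and the two-point bound in (c). We obtain a set $\Theta$ on which both deficiencies between $\mE_n^P$ and $\mE_n^G$ are $\gtrsim\sqrt{D/\lambda}$. By Theorem \ref{thm.DP},
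\[
\Delta\big(\mE_n^D(\Theta),\mE_n^P(\Theta)\big)\lesssim\Big(\sqrt{c_0}+n^{-\frac1{4\beta+2}}\sqrt{\log n}\Big)\sqrt{D/\lambda}.
\]
For small $c_0$ and large $n_0$, the triangle inequality transfers both lower bounds to $\mE^D_n(\Theta)$.

Now let $D(K)/\lambda>c_0$. We need a lower bound of constant order. If $D(2)/\lambda\le c_0$, take the largest integer $K'<K$ with $D(K')/\lambda\le c_0$. Then $D(K')/\lambda\ge c_0/2$, and the first part applies to $K'$. If $D(2)/\lambda>c_0$, then $\lambda<2/c_0$, since $D(2)=2^{1/(2\beta+1)}$ for $n\ge n_0$. Increase $a$ to the value $a'$ at which $\lambda=2/c_0$. For $n\ge n_0$ we have $a'\le1/2$. The first part, with $K=2$, then gives the required subset of $\Theta_{a'}\subset\Theta_a$.
\end{proof}

\appendix
\section*{Appendix}

\section{Proof of the localization result}\label{sec.loc}

\begin{proof}[Proof of Proposition \ref{prop.loc}]
We first construct an estimator $\widehat f\ge0$ for which the variables $\rho_I(\widehat f,f)$, $I\in\mI$, are independent and have bounded moments of every fixed order. Write $f_I=\inf_If$. On each $I$ we project, in $L^2(dx)$, onto the polynomials of degree at most $\lfloor\beta\rfloor$.

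In the Gaussian model, let $\widehat f^{1/2}$ be the positive part of the projection of $dY/2$. By Lemma \ref{lem.reg}, the bias contributes $\lesssim nm^{-2\beta-1}/a=1$ to $\rho_I(\widehat f,f)^2$. The noise contributes a constant multiple of a $\chi^2$ variable with $\lfloor\beta\rfloor+1$ degrees of freedom.

In the Poisson model, let $\widehat f$ be the positive part of the projection of $2/n$ times the point measure. Then $\rho_I(\widehat f,f)^2\le nf_I^{-1}\int_I(\widehat f-f)^2$, and the bias again contributes $O(1)$. The centred coefficients in an orthonormal basis, multiplied by $(n/f_I)^{1/2}$, have $r$th cumulants $O((nf_I/m)^{1-r/2})=O(1)$ for each $r\ge2$. This proves the moment bounds.

Let $\widehat\Theta=\{f'\in\Theta:\sum_I\rho_I(\widehat f,f')^p\le Cm\}$, with $C$ large. By Rosenthal's inequality, the centred moment of order $2q$ of $\sum_I\rho_I(\widehat f,f)^p$ is $O(m^q)$ for each fixed integer $q$. Taking $q\ge2\beta$ gives
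\begin{align}\label{eq.screen}
P_f(f\notin\widehat\Theta)\lesssim m^{-2\beta}\le1/\lambda .
\end{align}
Let $\mathcal L(f')$ denote the likelihood. Rank $\widehat\Theta$ by decreasing likelihood, with a fixed rule for ties, and call the rank $k$. Draw $f_0$ from $\widehat\Theta$ with probabilities proportional to $\sqrt{\mathcal L}$, and set $\Theta^*=\{f'\in\widehat\Theta:f_0/2\le f'\le2f_0\}$. If $\widehat\Theta$ is empty, take any fixed $f_0\in\Theta$.

On $\Omega=\{f\in\widehat\Theta\}$, we have $k(f)\sqrt{\mathcal L(f)}\le\sum_{f'\in\widehat\Theta}\sqrt{\mathcal L(f')}$. By \eqref{eq.hell}, in both models $E_f\sqrt{\mathcal L(f')/\mathcal L(f)}=e^{-\rho(f,f')^2/4}$. Averaging first over the draw of $f_0$, we find
\begin{align}\label{eq.rank}
E_f\big[\one_\Omega\,k(f)e^{\rho^2/4}\big]\le\sum_{f'\in\Theta}e^{\rho(f,f')^2/4}E_f\sqrt{\frac{\mathcal L(f')}{\mathcal L(f)}}\le K .
\end{align}
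Markov's inequality now gives
\[
E_f[\one_\Omega\,\rho^2\one(k(f)>x)]\le\int_0^\infty1\wedge\Big(\frac Kxe^{-t/4}\Big)\,dt\le8\log(1+K/x).
\]
Since $k(f)\ge1$, \eqref{eq.rank} also gives $E_f[\one_\Omega\rho^q]\lesssim(\log K)^{q/2}$ for $q\in\{2,p\}$. On $\Omega$, the triangle inequality yields $\sum_I\rho_I^p\lesssim m$, and so $\rho^2\le\sum_I(1+\rho_I^p)\lesssim m$. With Lemma \ref{lem.sums}, we obtain $E_f[\one_\Omega\rho^2]\lesssim m\wedge\log K\lesssim D$. This proves (ii).

As $\sum_I\rho_I^p\le\rho^p$, we also have $\oE\sum_I\rho_I^p\lesssim m\wedge(\log K)^{p/2}$. In the two cases of \eqref{eq.sy}, $sy^{2\beta}$ equals $K^{2\beta/(2\beta+1)}$ and $m$ respectively. This proves (iii).

Finally, by Lemma \ref{lem.reg} there is $c>0$ such that $\rho^2\le c\lambda$ implies $\|\sqrt f-\sqrt{f_0}\|_\infty\le\sqrt a/4$. On $\Omega$, this implies $f\in\Theta^*$. Statement (i) follows from \eqref{eq.screen} and Markov's inequality.
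\end{proof}

\section{Additional proofs for Theorem \ref{thm.lb}}\label{sec.cell}

We use a theorem of Rio \cite{Rio}, see also \cite[Theorem 1]{B}. If $X_1,\dots,X_N$ are i.i.d.\ with mean zero and variance one, then the quadratic Wasserstein distance $W_2$ between $N^{-1/2}\sum_iX_i$ and $\mathcal N(0,1)$ is at most $C(EX_1^4/N)^{1/2}$, with $C$ universal. Let $X$ be infinitely divisible with cumulants $\varkappa_1,\dots,\varkappa_4$. Splitting $X$ into $N$ i.i.d.\ summands and letting $N\to\infty$ gives
\begin{align}\label{eq.rio}
W_2^2\big(X,\mathcal N(\varkappa_1,\varkappa_2)\big)\lesssim\varkappa_4/\varkappa_2 .
\end{align}

\begin{proof}[Proof of Proposition \ref{prop.cell}]
Rescale the cell to $[0,1]$. Under the sign $\theta$, the Poisson points $x_i$ have intensity $\nu(1+\theta\epsilon\psi)$. As $\int\psi=0$, we have $\zeta=\tanh(\tau X)$ with $X=\tau^{-1}\sum_i\artanh(\epsilon\psi(x_i))$. This is a compound Poisson variable with cumulants $\varkappa_r=\nu\tau^{-r}\int\artanh^r(\epsilon\psi)(1+\theta\epsilon\psi)$. Using $\tau^2=\nu\epsilon^2$,
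\[
\varkappa_1=\theta\tau+O(\epsilon),\qquad\varkappa_2=1+O(\epsilon),\qquad\varkappa_3=\nu^{-1/2}\Big(\int\psi^3+O(\epsilon)\Big),\qquad\varkappa_4=O(1/\nu).
\]
In the Gaussian model, $\zeta'=\tanh(\tau X')$, where $\tau X'\sim\mathcal N(\theta\tau'^2,\tau'^2)$ and
\[
\tau'^2=\nu\int\big(\sqrt{1+\epsilon\psi}-\sqrt{1-\epsilon\psi}\big)^2=\tau^2(1+O(\epsilon^2)).
\]
Thus $W_2(X',\mathcal N(\varkappa_1,\varkappa_2))\lesssim\epsilon=\tau/\sqrt\nu$. By \eqref{eq.rio}, for each $\theta$ there is a coupling with $E(X-X')^2\lesssim1/\nu$. Let $\bM$ be induced by the equal mixture of these two couplings. The functions $\tanh$ and $\sqrt{1\pm\tanh}$ are Lipschitz, which proves the moment bounds.

For the last claim, fix $\theta$ and put $F(x)=\phi(\tanh(\tau x)/\tau)$. Its derivatives of orders one to four are bounded uniformly in $\tau\le1$, and $F'''\to\phi'''$ pointwise as $\tau\to0$. Let $\mathfrak n$ be the L\'evy measure of $X$. For $0\le r\le1$, let $X_r$ be infinitely divisible with mean $\varkappa_1$, L\'evy measure $r\mathfrak n$ and Gaussian variance $(1-r)\varkappa_2$. Then $X_1$ has the law of $X$, and
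\begin{align*}
\frac d{dr}EF(X_r)&=E\int\Big(F(X_r+x)-F(X_r)-xF'(X_r)-\frac{x^2}2F''(X_r)\Big)\mathfrak n(dx)\\
&=\frac{\varkappa_3}6EF'''(X_r)+O(\varkappa_4).
\end{align*}
By \eqref{eq.rio}, $X_r$ is within $W_2$ distance $O(\tau+\nu^{-1/2})$ of a standard normal variable $Z$. Also $|EF(X_0)-EF(X')|\lesssim\tau/\sqrt\nu$. Hence, as $\tau\to0$ and $\nu\to\infty$,
\[
\sqrt\nu\,\big(EF(X)-EF(X')\big)\to\frac16E\phi'''(Z)\int\psi^3=\frac16E[Z\phi''(Z)]\int\psi^3 .
\]
Since $\phi''(x)=(1+(x-\varsigma)^2)^{-3/2}$, the limit is nonzero and has the sign of $\varsigma$. Averaging over $\theta$ and multiplying by $\tau/\sqrt\nu=\epsilon$ completes the proof.
\end{proof}

\section{Technical results}

\begin{lem}\label{lem.reg}
Let $\lambda\ge\lambda_0$, $f\in\Theta_a$, $I\in\mI$ and $f_I=\inf_If$. Then $\sup_If\le3f_I$. On any subinterval of $I$ of length $h$, the functions $f$, $\sqrt f$ and $\log f$ can be uniformly approximated by polynomials of degree at most $\lfloor\beta\rfloor$ with errors $O(h^\beta)$, $O(h^\beta/\sqrt{f_I})$ and $O(h^\beta/f_I)$ respectively. Moreover, for $f,f'\in\Theta_a$,
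\[
\|\sqrt f-\sqrt{f'}\|_\infty\lesssim\big(1+\rho(f,f')\big)\sqrt{a/\lambda}.
\]
\end{lem}

\begin{proof}
Lemma 1 of \cite{RS3}, restated in \cite{RS}, provides $c=c(\beta,R)>0$ such that $|f(x)-f(x_0)|\le f(x_0)/2$ whenever $|x-x_0|\le cf(x_0)^{1/\beta}$. Since $m^{-\beta}/a=\lambda^{-1/2}$, this applies to all $x,x_0\in I$ and proves the first claim.

Put $F(v)=f(x_0+f(x_0)^{1/\beta}v)/f(x_0)$, where $v$ ranges over the interval corresponding to $I$. This interval has bounded length, and $1/2\le F\le3/2$ on it. The inequalities $|f^{(j)}|\le R^{j/\beta}f^{1-j/\beta}$ for $1\le j<\beta$ and $|f|_{\mathcal C^\beta}\le R$ show that $F$ has bounded derivatives up to order $\lfloor\beta\rfloor$ and bounded H\"older seminorm. The same then holds for $\sqrt F$ and $\log F$. Taylor's theorem and rescaling give the three approximation bounds.

In particular, $\sqrt f-\sqrt{f'}$ is within $O(m^{-\beta}/\sqrt a)=O(\sqrt{a/\lambda})$ of a polynomial on $I$. The uniform norm of this polynomial is at most a constant times $\sqrt m$ times its norm in $L^2(I,dx)$. As $m/n=a/\lambda$, the last claim follows.
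\end{proof}

\begin{lem}\label{lem.sums}
The numbers $b_j=\log(1+K2^{-(2\beta+1)j})\wedge m2^{-2\beta j}$, $j\ge-1$, satisfy
\[
\sum_j(2^jb_j)^{1/2}\lesssim\sqrt D,\qquad\sum_j2^jb_j\lesssim D,\qquad\sum_j2^{j/p}b_j^{1/2-1/p}\lesssim s^{1/2-1/p}y^{1/p}.
\]
Furthermore, $m\wedge\log K\le b_0\lesssim s(1+\log y)\le D$.
\end{lem}

\begin{proof}
Since $p\ge4$, all claims follow by summing geometric series once we show that, for some $\eta=\eta(\beta)>0$,
\[
b_j\lesssim s\big(1+\log(y2^{-j})\big)\quad\text{if }2^j\le y,\qquad\qquad b_j\le s(y2^{-j})^{1+\eta}\quad\text{if }2^j>y .
\]
In the first case of \eqref{eq.sy}, both bounds follow from $b_j\le\log(1+(y2^{-j})^{2\beta+1})$. In the second case, $b_j\le s(y2^{-j})^{2\beta}$ and $2\beta>1$. This gives the second bound. It also gives the first if $s=m$, because then $y=1$. If $s<m$, the first bound follows from $K=e^{s-1}s^{1+1/(2\beta)}y^{2\beta+1}$.
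\end{proof}

We also use the contraction inequality \cite[Theorem 4.12]{LT}. If $e_1,\dots,e_K$ are independent random signs, $T\subset\mathbb R^K$ is bounded, and the functions $\Psi_i$ are $1$-Lipschitz with $\Psi_i(0)=0$, then
\begin{align}\label{eq.contr}
E\sup_{x\in T}\Big|\sum_ie_i\Psi_i(x_i)\Big|\le2E\sup_{x\in T}\Big|\sum_ie_ix_i\Big| .
\end{align}
In Section \ref{sec.lb}, it is applied with $x_i=W_{\theta^i}v(\alpha,\theta^i)$ and with $\Psi_i$ the truncation at level $B|W_{\theta^i}|$.

\section{Facts about the Le Cam deficiency}\label{sec.LeCam}

For dominated experiments $\mE=(P_\theta)$ and $\mF=(Q_\theta)$ on Polish spaces, the deficiency is
\[
\delta(\mE,\mF)=\inf_T\sup_\theta\|TP_\theta-Q_\theta\|_{\TV},
\]
where $T$ ranges over Markov kernels. It satisfies the triangle inequality, and $\Delta(\mE,\mF)=\delta(\mE,\mF)\vee\delta(\mF,\mE)$.

Given a prior $\pi$ and a bounded utility, write $U(\mE)$ for the largest expected utility of a decision rule in $\mE$. If the utility takes values in an interval of length $L$, then $U(\mF)-U(\mE)\le L\,\delta(\mE,\mF)$. Conversely, let the parameter set be finite and let $\varepsilon$ be a nonnegative function on it. The randomization criterion (\cite{LC64}, \cite[Chapter 6]{T}) states that a kernel $T$ with $\|TP_\theta-Q_\theta\|_{\TV}\le\varepsilon(\theta)$ for all $\theta$ exists if and only if
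\[
U(\mF)-U(\mE)\le\sum_\theta\pi_\theta\,\varepsilon(\theta)
\]
for all priors, all finite action spaces and all utilities with values in $[0,1]$.

Finally, $\|P-Q\|_{\TV}\le H(P,Q)$, and the affinity $1-H^2(P,Q)/2$ equals
\begin{align}\label{eq.hell}
\exp\Big(-\frac12\int\big(\sqrt{u_1}-\sqrt{u_2}\big)^2d\mu\Big)\qquad\text{and}\qquad\exp\Big(-\frac t8\int(u_1-u_2)^2d\mu\Big),
\end{align}
respectively, for Poisson processes with intensity measures $u_1\mu$ and $u_2\mu$, and for Gaussian white noise on $L^2(\mu)$ with signals $u_1$ and $u_2$ and noise level $t^{-1/2}$.

\end{document}
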